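# Optimal Two-Pass Matrix Approximation via Multilevel Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deshpande, Rademacher, Vempala, and Wang (2006) asked how much extra passes over a matrix help in approximating it by one of rank $k$. We answer this in terms of memory, up to logarithmic factors, for up to polylogarithmically many passes. First, we give a two-pass algorithm that finds a subspace with $1+\varepsilon$ times the optimal Frobenius error using $O(kn+k^2\varepsilon^{-2}\log^2(1/\varepsilon))$ words, for any matrix with $n$ columns and polynomially bounded integer entries. The previous two-pass algorithm with leading term $kn$ uses a sketch of size $k^2/\varepsilon^4$. Second, we prove a lower bound for arbitrary algorithms with any number of passes. Together, these show that for $n\times n$ matrices, $k\le n/2$, and $2\le t\le\operatorname{polylog}n$ passes, the space complexity is $\tilde\Theta(\min\{n^2,\ kn+k^2/\varepsilon^2\})$. Our sketch also estimates the optimal error within $1\pm\varepsilon$ from $\tilde O(k^2/\varepsilon^2)$ non-adaptive linear measurements, a task for which a single bilinear sketch needs size $\Omega(k^2/\varepsilon^4)$.

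**ACM Classification:** F.2.1, G.1.3

**AMS Classification:** 68W25, 68Q17, 65F55

**Key words and phrases:** matrix approximation, streaming algorithms, sketching, lower bounds.

## 1 Introduction

### 1.1 Motivation

Let $A$ be an $m\times n$ matrix and $A_k$ its best approximation of rank $k$. Write $\pi_V(A)$ for the projection of the rows of $A$ to a subspace $V$. We look for $V$ of dimension at most $k$ with

$$\|A-\pi_V(A)\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2. \tag{1.1}$$

When $A$ is too large to store, the resources that matter are memory and the number of passes over the data. Building on Frieze, Kannan, and Vempala [14], Deshpande et al. showed that passes can be traded for accuracy.

**Theorem 1.1 ([13]).** *In $2t$ passes, adaptive sampling finds a subspace $V$ of dimension at most $k$ that, with probability at least $3/4$, satisfies*

$$\|A-\pi_V(A)\|_F^2\le\Big(1+\frac{4\varepsilon}{1-\varepsilon}\Big)\|A-A_k\|_F^2+4\varepsilon^t\|A\|_F^2 .$$

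Sarlós [25] obtained (1.1) in two passes, and Clarkson and Woodruff [7] in one. With one pass, memory of order $kn/\varepsilon$ is necessary [28], although the answer has size only $kn$. Boutsidis, Woodruff, and Zhong [4] showed that a second pass reduces the memory to $O(kn)+\operatorname{poly}(k/\varepsilon)$. Their additive term comes from a sketch $SAT$ with $\Theta(k^2/\varepsilon^4)$ entries.

Three questions remain. (1) What is the true cost of accuracy with two passes? (2) Do further passes lower it, and can the whole excess error fall exponentially, as the last term in Theorem 1.1 does? (3) Does the multiplicative guarantee need more memory than the additive guarantee of [14]?

### 1.2 Our results

Throughout, $0<\varepsilon\le1/2$. The streaming model is specified in Section 1.4.

**Theorem 1.2.** *Let an $m\times n$ matrix $A$ with polynomially bounded integer entries be given as a stream of additive updates. There is a two-pass algorithm that uses*

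$$O\Big(kn+\frac{k^2}{\varepsilon^2}\log^2\frac1\varepsilon\Big)$$

*words, including its random bits, and finds a subspace satisfying (1.1) with probability at least $9/10$.*

To see the idea, take $k=1$. If $A$ has rank two and its singular values differ by a factor $1+\varepsilon$, we must measure lengths to precision $\varepsilon$. This takes $1/\varepsilon^2$ random projections, but only of a constant number of vectors. If instead $A$ has $1/\varepsilon$ comparable singular values, we must follow $1/\varepsilon$ vectors, but only to constant precision. A square sketch of side $1/\varepsilon^2$ gives high precision for many vectors, which neither example needs.

We therefore keep a sequence of rectangular sketches of equal area, from long and thin to nearly square. Each one estimates only the correction to the one before. As the sketches become shorter their precision drops, but the corrections shrink at the same rate. We call this *multilevel sketching*. Theorem 1.2 is proved in Section 2.

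Our lower bound applies to all algorithms, and even to the weaker additive guarantee.

**Theorem 1.3.** *Let $1\le k\le n/2$, $m\ge n$, and $t\ge1$. Suppose that a randomized algorithm makes $t$ passes over the rows of an $m\times n$ integer matrix $A$ with $|A_{ij}|\le n^4$. Suppose that for every such $A$, with probability at least $2/3$, it outputs $V$ of dimension at most $k$ with*

$$\|A-\pi_V(A)\|_F^2\le\|A-A_k\|_F^2+\varepsilon\|A\|_F^2 .$$

*Then the number of bits of memory it uses is*

$$\Omega\Big(kn+\frac1{t^2}\min\Big\{n,\frac{k}{\varepsilon t^2}\Big\}^2\Big).$$

The proof, in Section 3, rests on an inequality for volumes of random sections. Since one can always store the whole matrix, the two theorems give the following.

**Corollary 1.4.** *Consider $n\times n$ integer matrices with entries bounded by $n^4$, and let $k\le n/2$ and $2\le t\le\operatorname{polylog}n$. Up to factors polylogarithmic in $n$, the space needed to achieve (1.1) in $t$ passes is*

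$$\min\{n^2,\ kn+k^2/\varepsilon^2\}.$$

*This holds for streams of rows, of entries, or of updates, and also for additive error $\varepsilon\|A\|_F^2$.*

Thus, ignoring logarithms, memory $s$ between $kn$ and $n^2$ gives error no better than $kn/s$ in one pass, and error $k/\sqrt s$ in two. With $t$ passes the error is still $\Omega(k/(t^3\sqrt s))$, provided that $s\le cn^2/t^2$ for a small constant $c$. In this range it cannot fall exponentially with $t$.

With a small addition, the first pass alone reveals how well $A$ can be approximated (Section 4).

**Theorem 1.5.** *There is a random linear map on $\mathbb R^{m\times n}$ with $O(k^2\varepsilon^{-2}\log^2(1/\varepsilon))$ coordinates such that, for every $A$, the image of $A$ determines $\|A-A_k\|_F^2$ within a factor $1\pm\varepsilon$ with probability at least $9/10$.*

### 1.3 Related work

For one pass over the rows, Frequent Directions [15] uses $O(kn/\varepsilon)$ words, matching [28] up to the word size. Andoni and Nguyen [2] studied the estimation of $\|A-A_k\|_F^2$ in a stream. Li, Lin, and Woodruff [21] proved that $\Theta(k^2/\varepsilon^4)$ is the optimal size for this task among sketches of the form $SAT$. Theorem 1.5 shows that general linear sketches do better.

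Telescoping sums with unequal sample sizes are the basis of multilevel Monte Carlo, due to Heinrich [18] and Giles [16]. We also use the matrix product bound of Cohen, Nelson, and Woodruff [9], the projection-cost estimate of Cohen et al. [8], an independent core sketch as in [4, 27], a quadratic perturbation bound of the kind studied by Mathias [23], and sketched regression [25]. Proofs of the versions we need are included.

Lower bounds for adaptive low-rank approximation are known for algorithms restricted to matrix-vector products [3, 29] or to linear measurements [19]. Dagan, Kur, and Shamir [10] used two random subspaces to prove a quadratic one-pass lower bound for finding a null vector. Our hard instance is a planted version of theirs. Klartag and Regev [20] applied the spherical Radon transform to communication complexity. Our round-by-round bound on information is in the spirit of Simchowitz, El Alaoui, and Recht [26], and the factorization of transcript probabilities that it uses is standard (see, e.g., [5]).

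### 1.4 Notation and preliminaries

The *space* of a streaming algorithm is the memory carried from one stream item to the next. The output must be determined by the final memory and the random bits. Other computation is not charged; in particular, we treat the linear algebra done on the sketch between passes as exact. A word has $O(\log mn)$ bits, and entries stay polynomially bounded throughout the stream. The lower bound allows free random bits.

We write $|x|$ for the Euclidean norm, $\|M\|$ for the spectral norm, $\sigma_i(M)$ for the singular values, and $M^+$ for the pseudoinverse. The column and row spaces are $\operatorname{col}(M)$ and $\operatorname{row}(M)$. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. We put

$$\rho=\|A-A_k\|_F^2 .$$

We use three standard facts.

- (Hanson–Wright; see [24].) If $\xi$ is a vector of independent random signs, $H$ is symmetric, and $p\ge2$, then $\|\xi^TH\xi-\operatorname{tr}H\|_{L_p}\lesssim\sqrt p\,\|H\|_F+p\|H\|$. For even $p$, it suffices that the signs are $2p$-wise independent.
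- The unit sphere of $\mathbb R^p$ has a subset of at most $9^p$ points on which $\max|x^THx|\ge\|H\|/2$ for every symmetric $H$.
- (Mirsky.) $M_k$ is a best rank-$k$ approximation to $M$ in every unitarily invariant norm.

## 2 Two passes via multilevel sketching

### 2.1 The sketch

Let $\kappa$ be a large integer constant. No constant hidden in $\lesssim$ or in an $O(\cdot)$ error term will depend on $\kappa$. Put

$$\ell=\lceil\log_2(\kappa/\varepsilon)\rceil,\qquad k_j=2^jk,\qquad r=\kappa k_\ell,\qquad q_j=(\ell+1)r^2/k_j\qquad(0\le j\le\ell).$$

A *sign matrix* with $q$ rows has $4r$-wise independent, uniformly random entries $\pm1/\sqrt q$. Take sign matrices $S_0,S,S_2$ with $r$ rows, $S_1$ with $\kappa r$ rows, and $G_j$ with $q_j$ rows. Take transposed sign matrices $T_0,T$ with $r$ columns, $T_1$ with $\kappa r$ columns, and $G'_j$ with $q_j$ columns. All of them are mutually independent. Let $T^{[j]}$ be the first $\kappa k_j$ columns of $T$, and $S^{[j]}$ the first $\kappa k_j$ rows of $S$.

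The sketch consists of the following matrices.

| Stored matrices | Purpose |
|---|---|
| $S_0AT_0$ | choose a scale |
| $W=SAT$ | find a pair of nearly invariant subspaces |
| $S_1AT,\ SAT_1,\ S_1AT_1$ | express $A$ in bases of these subspaces |
| $G_jAT^{[j]},\ S^{[j]}AG'_j$ for $0\le j\le\ell$ | estimate the Gram matrices of the bases |
| $S_2AT$ | prepare the second pass |

For fixed $\kappa$ it has $O(\ell^2r^2)=O(k^2\varepsilon^{-2}\log^2(1/\varepsilon))$ entries.

### 2.2 Proof that multilevel sketching works

We call an event *likely* if it has probability at least $0.999$ over the matrix being applied, the others being fixed. We use fewer than $100$ such events, so they all hold with probability at least $9/10$. Lemmas 2.2–2.6 are asserted on their intersection.

**Lemma 2.1 (cf. [9]).** *Let $G$ be a sign matrix with $q$ rows, and let $b\le\min\{q,r\}$ be a positive integer. For every fixed $M$, the $L_{2b}$ norm of $\|M^T(G^TG-I)M\|$ is*

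$$\lesssim\sqrt{b/q}\,\big(\|M\|^2+\|M\|_F^2/b\big).$$

*Proof.* For a unit vector $x$, $|Gx|^2$ is a quadratic form in the signs whose matrix has trace $1$, Frobenius norm $q^{-1/2}$, and spectral norm $1/q$. By Hanson–Wright and a net, the distortion $\sup_{|x|=1}\big||Gx|^2-1\big|$ over a fixed subspace of dimension at most $2b$ has $L_{2b}$ norm $\lesssim\sqrt{b/q}$.

Split the singular values of $M$ into consecutive groups of size $b$, and let $s_i$ be the largest in group $i$. Then $\sum s_i^2\le\|M\|^2+\|M\|_F^2/b$. Let $\delta_{ij}$ be the distortion on the span of the left singular vectors of groups $i$ and $j$. Bounding the matrix block by block gives

$$\|M^T(G^TG-I)M\|^2\le\sum_{i,j}s_i^2s_j^2\delta_{ij}^2 .$$

The triangle inequality in $L_b$ finishes the proof. □

Suppose that $\tau>0$, $b\ge k$, and $\|M-M_k\|_F^2\lesssim b\tau^2$. Then $M(M^TM+\tau^2I)^{-1/2}$ has norm at most $1$ and squared Frobenius norm $\lesssim b$. So it is likely that, for all $x,y$,

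$$|\langle GMx,GMy\rangle-\langle Mx,My\rangle|\lesssim\sqrt{b/q}\;\big(|Mx|^2+\tau^2|x|^2\big)^{1/2}\big(|My|^2+\tau^2|y|^2\big)^{1/2}. \tag{2.1}$$

Assume for the rest of this subsection that $\rho>0$. We first choose the scale at which to work.

**Lemma 2.2.** *From $S_0AT_0$ one can compute an integer $b\in[k,k_\ell]$ and a number $\tau>0$ such that*

1. *$\rho/2\le b\tau^2\le2\rho$;*
2. *$\sigma_k(A)\ge4\tau$ or $b=k_\ell$;*
3. *$\sigma_k(A)\le12\tau$ or $b=k$.*

*Proof.* Let $\lambda=\rho/k_\ell$ and $\delta=1/20$. For large $\kappa$, (2.1) and Chebyshev's inequality give

$$\big||S_0Ax|^2-|Ax|^2\big|\le\delta(|Ax|^2+\lambda|x|^2),\qquad\big|\|S_0(A-A_k)\|_F^2-\rho\big|\le\delta\rho .$$

For a subspace $J$ put $e(J)=\|\pi_J(S_0A)\|_F^2-\|\pi_J(A)\|_F^2$. This is additive over orthogonal sums. Let $V$ be any $k$-dimensional subspace, $V_*$ the optimal one, and $J=(V+V_*)^\perp$. Write $V^\perp=J\oplus J_1$ and $V_*^\perp=J\oplus J_2$ orthogonally. Then $\dim J_i\le k$, and since $k\lambda\le\rho$,

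$$|e(V^\perp)|=|e(V_*^\perp)+e(J_1)-e(J_2)|\le5\delta\|A-\pi_V(A)\|_F^2 .$$

So $S_0$ changes the optimal rank-$k$ error by a factor in $[3/4,5/4]$. Repeat the argument with $T_0$ on the other side. The optimal rank-$k$ error $\hat\rho$ and the $k$th singular value $\hat\sigma$ of $S_0AT_0$ then satisfy

$$\rho/2\le\hat\rho\le2\rho,\qquad|\hat\sigma^2-\sigma_k(A)^2|\le(\sigma_k(A)^2+\lambda)/2 .$$

Let $b$ be the least integer in $[k,k_\ell]$ with $30\hat\rho/b\le\hat\sigma^2$, or $b=k_\ell$ if there is none. Put $\tau^2=\hat\rho/b$. Then part 1 holds and $\lambda\le2\tau^2$. If the defining inequality holds at $b$, then $30\tau^2\le\frac32\sigma_k(A)^2+\tau^2$, which gives part 2. If $b>k$, it fails at $b-1$, so $\hat\sigma^2<60\tau^2$ and $\sigma_k(A)^2\le122\tau^2$. □

Fix $b$ and $\tau$, and put $\eta=\sqrt{b/r}$. Note that

$$\eta\le\kappa^{-1/2},\qquad\eta^2\tau^2\le2\rho/r .$$

Let $\hat U\hat\Sigma\hat V^T$ be the part of the singular value decomposition of $W$ with singular values above $\tau$, and let $p$ be its rank. (If $p=0$, the matrices below are empty and their products are zero.) Define

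$$Y=AT\hat V\hat\Sigma^{-1},\qquad Z=\hat\Sigma^{-1}\hat U^TSA .$$

The algorithm does not know $Y$ and $Z$, only their coefficients in terms of $AT$ and $SA$. Let the columns of $P$ and $Q$ be orthonormal bases of $\operatorname{col}(Y)$ and $\operatorname{row}(Z)$. Decompose

$$A=PBQ^T+F_1+F_2+R,$$

where $B=P^TAQ$ and

$$F_1=PP^TA(I-QQ^T),\quad F_2=(I-PP^T)AQQ^T,\quad R=(I-PP^T)A(I-QQ^T).$$

**Lemma 2.3.** *We have $p\lesssim b$, and the $p$ singular values of $Y$ and of $Z$ lie in $[1/2,2]$. Moreover,*

$$\|F_1\|,\|F_2\|\lesssim\eta\tau,\qquad\|R\|\le2\tau,\qquad\|R\|_F^2\lesssim b\tau^2,\qquad\|A_k\|_F^2-\|B_k\|_F^2\lesssim k\rho/k_\ell .$$

*Proof.* Multiplying $A-A_k$ by $S$, by $T$, or by both preserves its squared Frobenius norm in expectation. By Markov's inequality all three squared norms are $\lesssim\rho$. Hence $p\le k+\|W-W_k\|_F^2/\tau^2\lesssim b$. It also follows that (2.1) applies to $S$ with $M=[A,\ AT]$, and to $T^T$ with $M=[A^T,\ A^TS^T]$. In both cases its leading factor is $O(\eta)\le1/10$. By symmetry it is enough to treat one side of each claim.

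For a unit $z\in\mathbb R^p$ we have $SYz=\hat Uz$ and $|\hat V\hat\Sigma^{-1}z|\le1/\tau$. So (2.1) gives $\big|1-|Yz|^2\big|\le(|Yz|^2+1)/10$, which bounds the singular values of $Y$.

For a unit $w\perp\operatorname{col}(\hat U)$ we have $|W^Tw|\le\tau$, so (2.1) gives $|A^TS^Tw|^2\le2\tau^2$. Now let $x\perp\operatorname{row}(Z)$ be a unit vector. Then $SAx\perp\operatorname{col}(\hat U)$, so $|SAx|^2\le2\tau^2$. One more application of (2.1) gives $|Ax|\le2\tau$. Thus $\|R\|\le2\tau$. Since $\sigma_i(R)\le\sigma_i(A)$, we also get $\|R\|_F^2\le4k\tau^2+\rho\lesssim b\tau^2$.

For the same $x$ and $z$, $\langle SAx,SYz\rangle=0$. By (2.1), $|\langle Ax,Yz\rangle|\lesssim\eta\tau$, which proves $\|F_1\|\lesssim\eta\tau$.

Finally let $i\le k$ and $\mu=\sigma_i(A)$. If $\mu<4\tau$, then $b=k_\ell$ and $\mu^2\lesssim\rho/k_\ell$. Otherwise, split the symmetric matrix $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ along $\operatorname{col}(P)\oplus\operatorname{col}(Q)$ and its complement, as

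$$\mathcal A=\begin{pmatrix}\mathcal B&\mathcal F\\\mathcal F^T&\mathcal R\end{pmatrix},\qquad\|\mathcal F\|\lesssim\eta\tau,\quad\|\mathcal R\|\le\mu/2 .$$

The matrix $\mathcal A-\mu I$ has at least $i$ nonnegative eigenvalues, and $\mathcal R-\mu I$ is negative definite. So the Schur complement $\mathcal B-\mu I+\mathcal F(\mu I-\mathcal R)^{-1}\mathcal F^T$ has at least $i$ nonnegative eigenvalues. The eigenvalues of $\mathcal B$ are $\pm\sigma_j(B)$, and therefore $\sigma_i(B)\ge\mu-2\|\mathcal F\|^2/\mu>0$. Hence $\mu^2-\sigma_i(B)^2\le4\|\mathcal F\|^2\lesssim\rho/r$. Summing over $i\le k$ gives the last claim. □

It remains to learn $B$. A direct use of a sketch of side $r$ gives precision $\eta$. The next two lemmas give precision $\eta^2$. Define

$$\Gamma=(S_1Y)^+\,(S_1AT_1)\,(ZT_1)^+,$$

which can be computed from the sketch. By Lemma 2.1, $S_1$ preserves squared lengths on $\operatorname{col}(AT)$ within $1\pm\frac12$, and so does $T_1$ on $\operatorname{row}(SA)$.

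**Lemma 2.4.** *We have $Y\Gamma Z=P(B+\Delta)Q^T$ with $\|\Delta\|\lesssim\eta^2\tau$.*

*Proof.* Put $K_1=(S_1P)^+S_1$ and $K_2=T_1(Q^TT_1)^+$. Then $K_1P=Q^TK_2=I$ and $Y\Gamma Z=P(K_1AK_2)Q^T$. Therefore

$$\Delta=(P^TF_1)K_2+K_1(F_2Q)+(K_1R)K_2 .$$

Suppose $M$ is independent of $S_1$, with $P^TM=0$, $\|M\|\le\mu$, and $\|M\|_F^2\lesssim b\mu^2$. Lemma 2.1, applied to $[P,\ M/\mu]$, shows that it is likely that

$$\|K_1M\|=\|(P^TS_1^TS_1P)^{-1}P^TS_1^TS_1M\|\lesssim\eta\mu .$$

The transposed statement holds for $K_2$. In particular $\|K_1R\|\lesssim\eta\tau$. Each of $P^TF_1$, $F_2Q$, and $K_1R$ thus has rank at most $p\lesssim b$ and norm $\lesssim\eta\tau$. Each is independent of the sign matrix in its remaining factor and has the required orthogonality. That factor therefore contributes another $O(\eta)$. □

The next lemma is the multilevel step.

**Lemma 2.5.** *From the sketch one can compute symmetric matrices $H_Y,H_Z$ with*

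$$\|H_Y-Y^TY\|\lesssim\eta^2,\qquad\|H_Z-ZZ^T\|\lesssim\eta^2 .$$

*Proof.* By symmetry we treat only $Y$. Let $P_j$ be the orthogonal projection onto $\operatorname{col}(AT^{[j]})$. Apply (2.1) to $A^T$ and the rescaled transpose of $T^{[j]}$, with $k_j$ and $\rho/k_j$ in place of $b$ and $\tau^2$. By Lemma 2.1, its leading factor exceeds $1/2$ with probability at most $(C/\sqrt\kappa)^{2k_j}$. These probabilities have sum below $0.001$, so it is likely that the factor is at most $1/2$ for all $j$.

A unit vector $y\perp\operatorname{col}(AT^{[j]})$ then has $|A^Ty|^2\le\rho/k_j$. The estimate at level $\ell$ further gives $|T^TA^Ty|^2\le2\rho/k_j$. That is,

$$\|(I-P_j)A\|^2\le\rho/k_j,\qquad\|(I-P_j)AT\|^2\le2\rho/k_j . \tag{2.2}$$

Let $\Pi_j=AT^{[j]}(S_1AT^{[j]})^+S_1$. The vector $\Pi_jy$ minimizes $|S_1(y-y')|$ over $y'\in\operatorname{col}(AT^{[j]})$, so

$$|y-\Pi_jy|\le2|y-P_jy|\qquad\text{for all }y\in\operatorname{col}(AT). \tag{2.3}$$

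Put $Y_j=\Pi_jY$ and $Y_{-1}=0$. Then $Y_\ell=Y$ and $\|Y_j\|\lesssim1$. By (2.2), (2.3), and $\|\hat\Sigma^{-1}\|\le1/\tau$, we have $\|Y-Y_j\|^2\lesssim\rho/(k_j\tau^2)\lesssim b/k_j$. Using $b\ge k_0$ for the case $j=0$, we conclude that

$$\|Y_j-Y_{j-1}\|^2\lesssim b/k_j\qquad(0\le j\le\ell).$$

Both $Y_j$ and $Y_{j-1}$ are products of $AT^{[j]}$ with matrices known to the algorithm. So it can compute

$$H_Y=\sum_{j=0}^{\ell}\Big[(G_jY_j)^T(G_jY_j)-(G_jY_{j-1})^T(G_jY_{j-1})\Big].$$

The $Y_j$ do not depend on $G_0,\dots,G_\ell$. Fix a unit $x\in\mathbb R^p$, and put $a_j=(Y_j-Y_{j-1})x$ and $c_j=(Y_j+Y_{j-1})x$. Then

$$x^TH_Yx=\sum_j\langle G_ja_j,G_jc_j\rangle,$$

and its expectation telescopes to $|Yx|^2$. This is a quadratic form in the signs. Its matrix is block diagonal, with $q_j$ copies of the symmetric part of $a_jc_j^T/q_j$ for each $j$. Its spectral norm is $\lesssim1/r$, because $q_j\ge r$. Its squared Frobenius norm is at most

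$$\sum_{j=0}^\ell\frac{|a_j|^2|c_j|^2}{q_j}\lesssim\sum_{j=0}^\ell\frac{b}{k_jq_j}=\frac b{r^2}.$$

Since $p\le r$, we may use Hanson–Wright in $L_{2p}$. It bounds the deviation by $O(\sqrt{pb}/r+p/r)=O(\eta^2)$. Taking the maximum over a net of $9^p$ points multiplies the $L_{2p}$ norm by at most $3$. Markov's inequality completes the proof. □

For large $\kappa$, the matrices $H_Y$ and $H_Z$ are positive definite. Define

$$\hat B=H_Y^{1/2}\,\Gamma\,H_Z^{1/2},\qquad X=YH_Y^{-1/2}\,\hat B_k\,H_Z^{-1/2}Z .$$

**Lemma 2.6.** *The matrix $X$ has rank at most $k$, and $\|A-X\|_F^2\le(1+O(\varepsilon/\kappa))\rho$.*

*Proof.* Write $YH_Y^{-1/2}=PL_1^{-1}$ and $H_Z^{-1/2}Z=L_2^{-1}Q^T$. By Lemma 2.5, the singular values of $L_1$ and $L_2$ are $1\pm O(\eta^2)$. By Lemma 2.4,

$$\hat B=L_1(B+\Delta)L_2,\qquad X=PX'Q^T,\quad\text{where }X'=L_1^{-1}\hat B_kL_2^{-1}. \tag{2.4}$$

Put $N=B-B_k$ and $D=X'-B_k$. Consider the unitarily invariant norm $\|M\|_{(2k)}=(\sum_{i\le2k}\sigma_i(M)^2)^{1/2}$. Since $D$ has rank at most $2k$, we have $\|D\|_{(2k)}=\|D\|_F$ and $|\langle D,M\rangle|\le\|D\|_F\|M\|_{(2k)}$. Parts 1 and 3 of Lemma 2.2 give

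$$\|N\|_{(2k)}^2\le\min\{\rho,\ 2k\sigma_k(A)^2\}\lesssim k\tau^2 .$$

Comparing $\hat B_k$ with $L_1B_kL_2$, Mirsky's theorem shows that $L_1(N+\Delta-D)L_2$ is no larger than $L_1(N+\Delta)L_2$ in any unitarily invariant norm. For the norm just defined, this gives $\|D\|_F\lesssim\sqrt k\,\tau$. For the Frobenius norm, it gives

$$\langle L_1DL_2,\ L_1(D-2N-2\Delta)L_2\rangle\le0 .$$

Removing $L_1$ and $L_2$ changes this inner product by at most $O(\eta^2)\|D\|_F\|D-2N-2\Delta\|_{(2k)}\lesssim\eta^2k\tau^2$. Also $|\langle D,\Delta\rangle|\lesssim\eta^2k\tau^2$. Hence

$$\|B-X'\|_F^2-\|N\|_F^2=\langle D,D-2N\rangle\lesssim k\rho/r .$$

By the Pythagorean theorem and Lemma 2.3,

$$\|A-X\|_F^2=\|A\|_F^2-\|B\|_F^2+\|B-X'\|_F^2\le\|A\|_F^2-\|B_k\|_F^2+O(k\rho/r)\le\rho+O(k\rho/k_\ell).$$

The lemma follows because $k/k_\ell\le\varepsilon/\kappa$. □

### 2.3 Algorithm

> **Two-Pass Approximation**
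>
> Input: a stream defining $A$, a rank $k$, and an error parameter $\varepsilon$.
> Output: at most $k$ vectors in $\mathbb R^n$.
>
> 1. Compute the sketch of Section 2.1. (First pass.)
> 2. If $S_0AT_0$ has rank at most $k$, let $C$ select a largest linearly independent set of at most $k$ rows of $S_2AT$, and go to Step 5.
> 3. Compute $\hat B$. Let the columns of $J$ be its top $\min\{k,p\}$ left singular vectors, and let $U$ denote $YH_Y^{-1/2}J$.
> 4. Compute $S_2U$ from $S_2AT$. Let $C$ be $(S_2U)^+$ with entries rounded to multiples of $1/r$.
> 5. Compute and output the rows of $CS_2A$. (Second pass.)

*Proof of Theorem 1.2.* Suppose $\rho=0$. Then the test in Step 2 succeeds. By Lemma 2.1, $S_2AT$ has the same rank as $A$, so the output spans $\operatorname{row}(A)$.

Suppose $\rho>0$. Then $\hat\rho>0$ and the algorithm reaches Step 3. The singular values of $U=PL_1^{-1}J$ are $1\pm O(\eta^2)$, and by Lemma 2.1 those of $S_2U$ lie in $[1/2,2]$. Put $E=A-UU^+A$. Since $\operatorname{col}(X)\subseteq\operatorname{col}(U)$, we have $\|E\|_F\le\|A-X\|_F$. As $U^TE=0$ and $S_2$ is independent of $U$,

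$$\mathsf E\|U^TS_2^TS_2E\|_F^2\le\frac2r\|U\|_F^2\|E\|_F^2,\qquad\mathsf E\|S_2E\|_F^2=\|E\|_F^2 .$$

Rounding changes $(S_2U)^+$ by at most $\sqrt{k/r}$ in norm. So, by Markov's inequality,

$$\|CS_2U-I\|\le\tfrac12,\qquad\|CS_2E\|_F^2\lesssim(k/r)\|E\|_F^2 .$$

The rows of the matrix

$$U(CS_2U)^{-1}CS_2A=UU^+A+U(CS_2U)^{-1}CS_2E$$

lie in the span of the output. Its squared distance from $A$ is $(1+O(k/r))\|E\|_F^2$, because the columns of the last term are orthogonal to those of $E$. By Lemma 2.6 this is at most $(1+\varepsilon)\rho$ for large $\kappa$.

We now count the space. We may assume $k^2/\varepsilon^2\le mn$, since otherwise $A$ can be stored. Up to known scale factors, every number kept during the two passes is a polynomially bounded integer. The second pass keeps $C$ and at most $kn$ further numbers. Each of the $O(\ell)$ sign matrices has a seed of $O(r)$ words. □

Both passes are linear in $A$. So if $A$ is a sum of matrices held by several servers, the same bound holds for the communication per server in a two-round protocol with a coordinator.

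## 3 Volumes of sections and the lower bound

The hard instance comes from the following game. Let $d<D/2$ be positive integers. Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^D$. Let $\nu$ be the uniform distribution on $d$-dimensional subspaces, and $\nu_u$ the uniform distribution on those containing $u$.

Draw $u\sim\sigma$. Alice and Bob receive independent subspaces $E_1,E_2\sim\nu_u$. They alternately send $2t$ messages of $s$ bits each. Information is measured with natural logarithms.

**Lemma 3.1.** *For every deterministic protocol with Borel measurable messages, the transcript $z$ satisfies*

$$I(u;z)\le\frac{8t^2s}{d}\Big(\frac{D-d}{d}\Big)^{2t}.$$

We first deduce the theorem and then prove the lemma.

*Proof of Theorem 1.3.* Let $s$ be the space of the algorithm. We must be careful with the term $kn$, since the guarantee is additive. Let $A$ be, after scaling and rounding, the projection onto a uniformly random $k$-dimensional subspace $F\subseteq\mathbb R^n$, padded with zero rows.

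For the multiplicative guarantee the argument is immediate. The $2^{k(n-k)}$ matrices $[I_k,\ M]$ with $M$ binary, padded with zero rows, have distinct row spaces, and each must be recovered exactly. For the additive guarantee, a successful output on the random projection satisfies

$$\operatorname{tr}(P_VP_F)\ge(1-\varepsilon)k-O(n^{-2}),$$

where $P_V,P_F$ are orthogonal projections. For fixed $V$, the left side has mean at most $k^2/n\le k/2$. It is a $2\sqrt k$-Lipschitz function of the rotation defining $F$. By concentration on the rotation group [12], it exceeds its mean by $k/8$ with probability $e^{-\Omega(kn)}$. A union bound over the $2^s$ outputs gives $s=\Omega(kn)$ when $\varepsilon\le1/4$ and $n$ is large. **This is a restriction on the theorem as stated: for additive error, the term $kn$ here and in Corollary 1.4 is claimed only for $\varepsilon\le1/4$.** For the guarantee (1.1) it holds for all $\varepsilon$. In both cases $s\ge1$, which covers bounded $n$. We assume from now on that we are in one of these two cases, and prove the second term.

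Put $\alpha=1/(16t)$ and

$$N=\Big\lfloor\min\Big\{\frac n2,\ \frac{k\alpha^2}{400\varepsilon}\Big\}\Big\rfloor .$$

We need $s\gtrsim(N+1)^2/t^2$. If $N<16k$ or $N<2^{15}t^2$, this follows from $s\gtrsim kn$. Otherwise put $D=N-k+1$ and $d=\lfloor(\frac12-\alpha)D\rfloor$. Then

$$k\le D/8,\qquad\alpha\sqrt D\ge8,\qquad d\ge3D/8,\qquad\Big(\frac{D-d}d\Big)^{2t}\le\Big(1+\frac2{3t}\Big)^{2t}\le4 .$$

*The reduction.* The players share a uniformly random orthogonal map $O$ of $\mathbb R^N$. Player $i$ forms the projection matrix $M_i$ onto $O(E_i\oplus\mathbb R^{k-1})$. Let $A$ consist of the rows of $M_1$ followed by those of $M_2$, padded with zeros to size $m\times n$. The players run the algorithm on $N^4A$ rounded to integers. Passing its memory back and forth takes $2t$ messages of $s$ bits.

We have $\|A\|_F^2\le2N$. After rescaling, the rounding moves $A$ by at most $N^{-3}$ in Frobenius norm, and it changes the cost of any subspace by at most $4N^{-5/2}$. So a successful output $V$ satisfies

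$$\|A-\pi_V(A)\|_F^2-\|A-A_k\|_F^2\le2\varepsilon N+12N^{-5/2}\le k\alpha^2/100 . \tag{3.1}$$

*The spectral gap.* The matrix $A^TA=M_1+M_2$ has eigenvalue $2$ on the $k$-dimensional space $F=O(\operatorname{span}(u)\oplus\mathbb R^{k-1})$. Its other eigenvalues are at most $1+\cos\theta$, where $\theta$ is the smallest angle between $E_1\cap u^\perp$ and $E_2\cap u^\perp$. These are independent uniform subspaces of $u^\perp$.

Represent the first as the column space of a $(D-1)\times(d-1)$ Gaussian matrix $G$. Its component orthogonal to the second is a $(D-d)\times(d-1)$ Gaussian matrix $G'$. For an $a\times c$ Gaussian matrix with $a\ge c$, each of the bounds $\sigma_{\min}\ge\sqrt a-\sqrt c-3$ and $\sigma_{\max}\le\sqrt a+\sqrt c+3$ fails with probability at most $e^{-9/2}$ [12]. So with probability at least $0.97$,

$$\sin\theta\ge\frac{\sigma_{\min}(G')}{\|G\|}\ge\frac{\sqrt2\,\alpha\sqrt D-3}{2\sqrt D}\ge\frac\alpha2 .$$

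The gap below the eigenvalue $2$ is then at least $\alpha^2/8$. The left side of (3.1) is therefore at least $\frac{\alpha^2}8(k-\operatorname{tr}P_VP_F)$. It follows that

$$\mathsf E\operatorname{tr}(P_VP_F)\ge(2/3-0.03)\cdot0.92\,k\ge k/2 .$$

*The output reveals $u$.* Precompose $O$ with a uniformly random orthogonal map of $\operatorname{span}(u)\oplus\mathbb R^{k-1}$, extended by the identity. This preserves $A$ and the conditional law of $O$ given $(u,E_1,E_2)$, and it makes $Ou$ uniform on the unit sphere of $F$. Hence

$$\mathsf E|P_VOu|^2=\mathsf E\operatorname{tr}(P_VP_F)/k\ge1/2 .$$

We use the Donsker–Varadhan inequality, valid for any distribution $\mu$ on the sphere:

$$\mathsf E_\mu f\le\mathrm{KL}(\mu\,\|\,\sigma)+\ln\mathsf E_\sigma e^f . \tag{3.2}$$

For fixed $V$ and $O$, let $f(u)=\frac D4|P_VOu|^2$. A standard Gaussian vector $g\in\mathbb R^D$ has independent length and direction. So Jensen's inequality gives $\mathsf E_\sigma e^f\le\mathsf E\exp(|P_VOg|^2/4)\le2^{k/2}$.

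Fix $O$ and the random bits of the algorithm, and apply (3.2) to the law of $u$ given $z$. On average over what was fixed,

$$I(u;z)\ge D/8-(k/2)\ln2\ge D/16 .$$

Lemma 3.1 gives $I(u;z)\lesssim t^2s/D$. Therefore $s\gtrsim D^2/t^2$. □

To prove Lemma 3.1 we need to know that a set of subspaces of measure $e^{-s}$ says only about $s/D$ about a random vector in one of them. For a Borel set $\mathcal X$ of subspaces with $\nu(\mathcal X)>0$, define

$$h_{\mathcal X}(u)=\nu_u(\mathcal X)/\nu(\mathcal X).$$

**Proposition 3.2.** *With $q=D/(D-d)$, we have $\|h_{\mathcal X}\|_{L_q(\sigma)}\le\nu(\mathcal X)^{-1/D}$.*

*Proof.* Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. The inequality of Busemann–Straus and Grinberg [6, 17] states that every bounded Borel set $K\subseteq\mathbb R^D$ satisfies

$$\int\operatorname{vol}_d(K\cap E)^D\,d\nu(E)\le\frac{\omega_d^D}{\omega_D^d}\operatorname{vol}_D(K)^d .$$

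For this generality see [11, Theorem 1.2], where it is derived from volumes of random simplices with a vertex at the origin.

Let $\phi\ge0$ be a bounded Borel function on the sphere, and let $\bar\phi(E)$ be its average over the unit vectors of $E$. Take $K=\{x\ne0:|x|^d\le\phi(x/|x|)\}$. In polar coordinates the inequality becomes $\|\bar\phi\|_{L_D(\nu)}\le\|\phi\|_{L_{D/d}(\sigma)}$.

Drawing $u\sim\sigma$ and then $E\sim\nu_u$ is the same as drawing $E\sim\nu$ and then a uniform unit vector $u\in E$. So by Hölder's inequality,

$$\int h_{\mathcal X}\,\phi\,d\sigma=\frac1{\nu(\mathcal X)}\int_{\mathcal X}\bar\phi\,d\nu\le\nu(\mathcal X)^{-1/D}\|\phi\|_{L_{D/d}(\sigma)} .$$

The exponents $q$ and $D/d$ are conjugate, so taking $\phi=h_{\mathcal X}^{q-1}$ gives the claim. □

*Proof of Lemma 3.1.* Let $z_i$ denote the first $i$ messages. The inputs that produce a given value $z$ form a rectangle $\mathcal X_z\times\mathcal Y_z$. A message from Alice changes only $\mathcal X_z$, and one from Bob only $\mathcal Y_z$. The numbers $w(z)=\nu(\mathcal X_z)\nu(\mathcal Y_z)$ form a probability distribution. For every $z$ of positive probability,

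$$\Pr[z_i=z\mid u]=w(z)\,h_{\mathcal X_z}(u)\,h_{\mathcal Y_z}(u).$$

Define

$$a_i=\mathsf E\ln h_{\mathcal X_{z_i}}(u),\qquad b_i=\mathsf E\ln h_{\mathcal Y_{z_i}}(u).$$

These are finite, because there are finitely many transcripts, each $h$ is bounded, and $h\ln h\ge-1/e$. By the factorization,

$$I(u;z_i)=a_i+b_i-\mathrm{KL}(\operatorname{law}(z_i)\,\|\,w)\le a_i+b_i . \tag{3.3}$$

Apply (3.2) to the law of $u$ given $z_i=z$, with $f=q\ln h_{\mathcal X_z}$, and average over $z$. Proposition 3.2 gives

$$a_i\le\frac{D-d}D\,I(u;z_i)+\frac1D\,\mathsf E\ln\frac1{\nu(\mathcal X_{z_i})} .$$

Since $E_1$ has law $\nu$, we have $\nu(\mathcal X_z)\ge\Pr[z_i=z]$. The last expectation is thus at most the entropy of $z_i$, which is at most $2ts$. Put $g=(D-d)/d$. Substituting (3.3) and rearranging gives the first inequality below, and symmetry gives the second:

$$a_i\le gb_i+2ts/d,\qquad b_i\le ga_i+2ts/d .$$

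If Alice sends message $i$ then $b_i=b_{i-1}$, and if Bob sends it then $a_i=a_{i-1}$. So $m_i=\max\{a_i,b_i,0\}$ satisfies $m_0=0$ and $m_i\le gm_{i-1}+2ts/d$. Hence $m_{2t}\le4t^2sg^{2t}/d$, and (3.3) completes the proof. □

## 4 Application: Estimating the optimal error in one pass

By Lemma 2.6, it suffices to estimate $\|A-X\|_F^2$. Doing this directly would take $1/\varepsilon^2$ random projections of $AT$ and of $SA$, for a total of $k/\varepsilon^3$ numbers. We telescope once more instead.

*Proof of Theorem 1.5.* Enlarge the sketch as follows. For each level $j$, choose $q_j$ independent pairs $(g,h)$, where $g\in\{\pm1\}^m$ and $h\in\{\pm1\}^n$ are independent vectors with $4$-wise independent entries. For each pair store $g^TAh$, $g^TAT^{[j]}$, and $S^{[j]}Ah$. This adds $O(\ell^2r^2)$ coordinates.

If $S_0AT_0$ has rank at most $k$, output $0$. This is correct when $\rho=0$, so assume $\rho>0$.

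Let $\Pi'_j=T_1(S^{[j]}AT_1)^+S^{[j]}A$ be the counterpart of $\Pi_j$ for rows, and put $X_j=\Pi_jX\Pi'_j$. Then $X_\ell=X$. Also $X_j=AT^{[j]}\Psi_jS^{[j]}A$ for a matrix $\Psi_j$ that can be computed from the sketch. We claim that

$$\|X-X_j\|_F^2\lesssim k\rho/k_j . \tag{4.1}$$

The matrix $\hat B_k$ is $\hat B$ times an orthogonal projection. So (2.4) gives $X=P(B+\Delta)M$ for some $M$ with $\|M\|\lesssim1$. Moreover, $P(B+\Delta)=AQ-F_2Q+P\Delta$. By (2.2), (2.3), and Lemmas 2.3 and 2.4,

$$\|(I-\Pi_j)X\|\lesssim\sqrt{\rho/k_j}+\eta\tau\lesssim\sqrt{\rho/k_j}.$$

The same bound holds for $X(I-\Pi'_j)$ by symmetry. Both matrices have rank at most $k$, and $\Pi_j$ has norm at most $3$ on $\operatorname{col}(AT)$. The identity $X-X_j=(I-\Pi_j)X+\Pi_jX(I-\Pi'_j)$ now gives (4.1).

Put $N_j=A-X_j$ and $N_{-1}=0$. For $0\le j\le\ell$,

$$\|N_j\|_F^2\lesssim\rho,\qquad\|N_j-N_{j-1}\|_F^2\lesssim k\rho/k_j .$$

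At level $j$, average the quantity

$$(g^TN_jh)^2-(g^TN_{j-1}h)^2=\big(g^T(N_j-N_{j-1})h\big)\big(g^T(N_j+N_{j-1})h\big)$$

over the $q_j$ pairs. The stored numbers determine it. Output the sum of these averages over all levels.

We have $\mathsf E(g^TMh)^2=\|M\|_F^2$, so the expectation of the output telescopes to $\|A-X\|_F^2$. The fourth-moment bound of [1], used once for $g$ and once for $h$, gives $\mathsf E(g^TMh)^4\le9\|M\|_F^4$. By Cauchy–Schwarz, the variance of the output is

$$\lesssim\sum_{j=0}^\ell\frac{k\rho^2}{k_jq_j}=\frac{k\rho^2}{r^2}\le\Big(\frac{\varepsilon\rho}\kappa\Big)^2 .$$

Since $X$ has rank at most $k$, we have $\|A-X\|_F^2\ge\rho$. Chebyshev's inequality and Lemma 2.6 finish the proof. □

For example, $\|A\|^2=\|A\|_F^2-\|A-A_1\|_F^2$. Suppose we are given a bound $\beta\ge\|A\|_F^2/\|A\|^2$ and $\delta<1/3$. Theorem 1.5 with $k=1$, together with [1], estimates $\|A\|$ within $1\pm\delta$ from $O(\beta^2\delta^{-2}\log^2(\beta/\delta))$ linear measurements. Li and Woodruff [22] showed that $\Omega(\beta^2/\delta^2)$ are needed already for tall matrices with $\beta$ columns.

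## 5 Conclusions

For square matrices and $k\le n/2$, a second pass lowers the memory needed for (1.1) from about $kn/\varepsilon$ to about $kn+k^2/\varepsilon^2$, both capped at $n^2$. Polylogarithmically many further passes save at most polylogarithmic factors. Settling for additive error saves no more, with the restriction found in Section 3: the additive forms of Theorem 1.3 and Corollary 1.4 are proved for $\varepsilon\le1/4$, and the multiplicative forms for all $\varepsilon\le1/2$.

We have not determined the exact trade-off when the number of passes is polynomial in $1/\varepsilon$. We also do not know whether the factor $\log^2(1/\varepsilon)$ in the size of the sketch can be removed.
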